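# The exact sparsity threshold for the oracle property in partially linear varying coefficient models with two ultra-high dimensional parts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection and estimation in partially linear varying coefficient models where the number $p$ of linear covariates and the number $d$ of coefficient functions may both far exceed the sample size $n$. At most $q\le\sqrt n$ linear coefficients and $s$ functions are nonzero. The functions have Hölder smoothness $r>1/2$ and may be arbitrarily small. We construct a spline estimator whose linear part has the oracle property at the optimal signal strength $\sqrt{\log p/n}$, provided
$$s=o\Big(\min\Big\{\frac{\sqrt n}{L},\ \Big(\frac nL\Big)^{\frac{2r-1}{4r}},\ \Big(\frac{n^2}{qL}\Big)^{\frac{2r-1}{6r+1}}\Big\}\Big),\qquad L=\log(d\vee n).$$
For $r\ge1$ and $d\ge n^2$, this condition is also necessary, with no logarithmic gap. Because of the third term, the oracle property can be unattainable even when the support can be recovered and each given contrast has an asymptotically normal root-$n$ estimator.

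**Keywords** High dimensionality · Partially linear varying coefficient model · Variable selection · Oracle property · Lower bound

## 1 Introduction

When covariates outnumber observations, a common aim is to find the relevant ones and to estimate their effects as if they had been known beforehand. Fan and Li (2001) called this the oracle property and established it for the SCAD penalty. Fan et al. (2014) and Loh and Wainwright (2017) showed how to attain it algorithmically in high dimensional parametric models.

We consider the partially linear varying coefficient model (Fan and Huang 2005)
$$Y_i=x_i^\top\beta_0+z_i^\top\alpha_0(u_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with iid observations, $x_i\in\mathbb R^p$, $z_i\in\mathbb R^d$ and $u_i\in[0,1]$. Wang et al. (2019, Theorem 3 and Corollary 1) proved that some local minimizer of a SCAD penalized spline criterion has the oracle property. They require fixed $d$, smoothness $r>3/2$, $q^3=o(n)$, and nonzero coefficients of larger order than
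$$n^{-r/(2r+1)}+\sqrt{q/n}+\log(p\vee n)/\sqrt n .$$
They leave the case $p\gg n$, $d\gg n$ as an open problem.

Two lines of work allow many nonparametric components. The first identifies the nonzero functions, which requires them to be separated from zero (Cheng et al. 2014; Li et al. 2015; Li et al. 2019). The second corrects the bias of a preliminary fit; see Gregory et al. (2021) for additive models.

The closest general result we know is due to Gu et al. (2026); see also Hu and Simchi-Levi (2026). For one linear coefficient, with no model for the dependence of its covariate on the others, the error is $n^{-1/2}$ plus the approximation error and the squared stochastic error of the nuisance class. In model (1) the latter is of order $sn^{-2r/(2r+1)}+sL/n$, which leads to the condition $s=o(n^{(2r-1)/(4r+2)})$. The barrier $\sqrt n/L$ is known from linear regression (Cai and Guo 2017).

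In this paper we determine the exact limit on $s$, without any separation of the functions from zero. For example, let $r=2$ and $L=n^{o(1)}$. The preceding bound gives the exponent $3/10$. The exact exponent is $3/8$ for $q\le n^{3/8}$, and it decreases to $9/26$ at $q=\sqrt n$. It decreases because the oracle property asks one vector estimator to serve all linear combinations.

For fixed $d$, our theorem relaxes the smoothness, sparsity and signal conditions of Wang et al. (2019). It also concerns a specified estimator rather than an unidentified local minimizer. In exchange, we use a sub-Gaussian sparse eigenvalue condition on the design, and the estimator involves a search over subsets.

Section 2 gives the estimator, its asymptotic properties and the converse. Section 3 comments on implementation, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology and asymptotic properties

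Let $A=\{j:\beta_{0j}\ne0\}$ and $S=\{l:\alpha_{0l}\not\equiv0\}$. We assume $1\le|A|\le q$ and $|S|\le s$, for known positive integers $q\le p$ and $s\le d$. All dimensions may depend on $n$. We write $\|\cdot\|$ for the Euclidean, spectral or $L_2[0,1]$ norm, and $\|\cdot\|_F$ for the Frobenius norm.

Let $v=x-\mathrm E(xz^\top|u)\{\mathrm E(zz^\top|u)\}^{+}z$ be the residual of $x$ after projection on the varying coefficient space. Then $\mathrm E(vz^\top|u)=0$. For an index set $U$, put $\Xi_U=\mathrm E(v_Uv_U^\top)$. The oracle covariance in Wang et al. (2019) is $\sigma^2\Xi_A^{-1}$.

Fix $r>1/2$ and $M<\infty$. We use the following conditions.

- **(C1)** For all $|U|\le2q$ and $|T|\le2s$, every linear combination of $(x_U,v_U,z_T)$ with a unit coefficient vector has sub-Gaussian norm at most $M$, conditionally on $u$. The eigenvalues of $\Xi_U$ and of $\mathrm E(z_Tz_T^\top|u)$ are at least $1/M$.
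- **(C2)** The density of $u$ lies between $1/M$ and $M$.
- **(C3)** The error is independent of the covariates. It has mean zero, variance $\sigma^2\ge1/M$ and sub-Gaussian norm at most $M$.
- **(C4)** With $\hbar=\lceil r\rceil$, the derivative of order $\hbar-1$ of each $\alpha_{0l}$ is Hölder of order $r-\hbar+1$ with constant $M$.
- **(C5)** $q\le\sqrt n$, $p\to\infty$ and $q\log p=o(n)$.

For instance, (C1) holds if $(x,z)$ is centered Gaussian given $u$, with eigenvalues bounded away from zero and infinity. The projection of $x$ on $z$ need be neither sparse nor smooth in $u$.

For $1\le k\le q$, define
$$s_n^*(k)=\min\Big\{\frac{\sqrt n}{L},\ \Big(\frac nL\Big)^{\frac{2r-1}{4r}},\ \Big(\frac{n^2}{kL}\Big)^{\frac{2r-1}{6r+1}}\Big\},\qquad L=\log(d\vee n).$$

### 2.1 Oracle estimator

Suppose a set $U\supseteq A$ with $|U|\le2q$ is given, while $S$ is unknown. We estimate $\theta=H^\top\beta_{0U}$, where $H$ is a given matrix with $k\le q$ orthonormal columns. Put
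$$\kappa=L+\sqrt{kL/s},\qquad \Delta^2=s\kappa\{q+s(K+L)\}/n,$$
where $K$ is the smallest power of two that is at least $(n/\kappa)^{1/(2r)}$. Then
$$\Delta\to0\quad\Longleftrightarrow\quad s=o\{s_n^*(k)\}.\tag{2}$$
Indeed, either side implies $sL=o(\sqrt n)$. In that case $s\kappa=o(\sqrt n)$ and $\Delta^2=s^2\kappa K/n+o(1)$. Moreover, $s^2\kappa K/n$ has the order of
$$s^2(L/n)^{(2r-1)/(2r)}+s^{(6r+1)/(4r)}(kL/n^2)^{(2r-1)/(4r)}.$$

For $m$ a power of two, divide $[0,1]$ into $m$ equal intervals. Let $\pi_m$ be the orthonormal piecewise Legendre basis of the piecewise polynomials of degree less than $\hbar$. We call these the splines of resolution $m$. Let $\Pi_{Tm}$ have rows $\{z_{iT}\otimes\pi_m(u_i)\}^\top$, and let $X_U$ have rows $x_{iU}^\top$.

Let $\bar K$ be the largest power of two not exceeding $n/(s\log^2n)$. Let $K_0$ be the smaller of $K$ and the first power of two above $n^{1/(2r+1)}$. The estimator has three steps and a parameter $t\ge1$.

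*Step 1: pilot fit.* Minimize the residual sum of squares over coefficients supported on $U$ and at most $s$ nonzero splines of resolution $K_0$. Denote the fitted functions by $\hat\alpha_l$, and the minimum divided by $n$ by $\hat\sigma^2$.

*Step 2: weights.* For an $n\times k$ matrix $W$ with rows $W_i$, define
$$\mathcal B(W)=\max\Big\{\frac{\|X_U^\top W-nH\|}{\sqrt{n(q+L)}},\ \max_{\substack{|T|\le2s\\K\le m\le\bar K}}\frac{\|\Pi_{Tm}^\top W\|}{\sqrt{n\{q+s(m+L)\}}},\ \max_i\frac{\|W_i\|}{\sqrt{q+L}}\Big\}.$$
From now on $W$ denotes a minimizer of
$$\|W\|/\sqrt n+\sqrt{\Delta/t}\;\mathcal B(W),\tag{3}$$
chosen as a function of the covariates only. For $|T|\le2s$, put $D_T=(X_U,\Pi_{TK})$ and
$$W_T=W+E_T,\qquad E_T=D_T(D_T^\top D_T)^{+}\Big\{n\binom H0-D_T^\top W\Big\}.$$

*Step 3: choice of the functions to adjust for.* For $T\subseteq T'$, let
$$\delta(T,T')=\|(W_{T'}-W_T)^\top Y\|^2-\hat\sigma^2\|W_{T'}-W_T\|_F^2 .$$
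Set
$$\hat T\in\mathop{\rm argmin}_{|T|\le s}\ \max_{T'\supseteq T,\ |T'|\le2s}\delta(T,T'),\qquad\hat\theta=W_{\hat T}^\top Y/n.\tag{4}$$

Step 2 is a multiresolution form of the balancing weights of Javanmard and Montanari (2014) and Hirshberg and Wager (2021). Step 3 draws on the comparison rules of Cai and Low (2004) and Goldenshluger and Lepski (2011). It does not try to recover $S$. It seeks a set whose enlargement would not change the mean of the estimator appreciably. Centering $\delta$ reduces its noise scale from $k+sL$ to $\sqrt{ksL}+sL=s\kappa$, which is needed for the third term of $s_n^*$.

The oracle estimator $(\hat\beta^o,\hat\alpha^o)$ uses $U=A$, $H=I$ and $t=1$, with $\hat\beta^o_A=\hat\theta$ and zeros elsewhere.

**Theorem 1** *Under (C1)–(C5), if $s=o\{s_n^*(q)\}$, then*
$$\|\hat\beta^o-\beta_0\|=O_P(\sqrt{|A|/n}),\qquad\sum_{l=1}^d\|\hat\alpha^o_l-\alpha_{0l}\|^2=O_P\Big(sn^{-\frac{2r}{2r+1}}+\frac{q+sL}n\Big).$$

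The next theorem covers $\hat\beta^o_A$, and also any smaller collection of contrasts specified in advance.

**Theorem 2** *Assume (C1)–(C5) and $s=o\{s_n^*(k)\}$. Take $U=A$ and $t=1$, and put $\hat V=W^\top W/n$. With probability tending to one, the eigenvalues of $\hat V$ lie between a positive constant and $\|H^\top\Xi_A^{-1}H\|+o(1)$. Let $Q_n$ be deterministic, with a fixed number of rows and with $Q_nQ_n^\top$ converging to a positive definite matrix. Then*
$$\sqrt n\,\hat\sigma^{-1}(Q_n\hat VQ_n^\top)^{-1/2}Q_n(\hat\theta-\theta)\xrightarrow{D}N(0,I).$$

Thus the largest variance of a unit contrast is asymptotically no greater than under the covariance $\sigma^2\Xi_A^{-1}$. The estimator does not depend on $Q_n$.

### 2.2 Variable selection

We select the signed support by pairwise tests, in the manner of Birgé (2006). The candidates are the vectors $\nu\in\{-1,0,1\}^p$ with $\|\nu\|_0\le q$ nonzero entries. Each pair is compared once, in a fixed order.

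For candidates $\nu,\nu'$ differing in $h$ coordinates, compute (4) with $U$ the union of their supports,
$$H=(\nu-\nu')_U/\|\nu-\nu'\|,\qquad t=h\log p,$$
and $\hat\sigma$ replaced by zero. The winner is $\nu$ if
$$\|\nu-\nu'\|\,\hat\theta>\lambda(\|\nu\|_0-\|\nu'\|_0),$$
and $\nu'$ otherwise. Let $\hat A$ be the support of the candidate that wins all its comparisons. Define $(\hat\beta,\hat\alpha)$ as the oracle estimator with $\hat A$ in place of $A$. If there is no such candidate, or its support is empty, return zero.

- **(C6)** $\min_{j\in A}|\beta_{0j}|\ge2\lambda$ and $\lambda\ge C_0\sqrt{\log p/n}$, for a sufficiently large constant $C_0=C_0(r,M)$.

**Theorem 3** *Under (C1)–(C6), if $s=o\{s_n^*(1)\}$, then*
$$\Pr\{\hat A=A,\ (\hat\beta,\hat\alpha)=(\hat\beta^o,\hat\alpha^o)\}\to1.$$

The order in (C6) is known to be optimal. With independent standard normal covariates and errors, and $\alpha_0=0$, Fano's inequality rules out consistent selection of a single coefficient of size $\sqrt{\log p/(2n)}$.

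We say that an estimator has the *oracle property* if the following hold along every sequence of laws satisfying the stated conditions.

1. Its support equals $A$ with probability tending to one.
2. $\|\hat\beta-\beta_0\|=O_P(\sqrt{q/n})$.
3. For every deterministic sequence of unit vectors $a_n$, we have $\sqrt n\,a_n^\top(\hat\beta_A-\beta_{0A})/\tau_n\xrightarrow{D}N(0,1)$ for some positive, possibly random, $\tau_n$ with $\Pr(\tau_n\le C_1)\to1$. The constant $C_1$ is the same for all sequences.

Since $s_n^*(q)\le s_n^*(1)$, Theorems 1–3 give the following.

**Corollary 1** *Under (C1)–(C6), if $s=o\{s_n^*(q)\}$, then $\hat\beta$ has the oracle property and $\hat\alpha$ attains the rate in Theorem 1.*

For fixed $d$, the condition on $s$ is automatic. In that case ordinary spline least squares on $\hat A$ also reproduces the oracle estimator of Wang et al. (2019), with probability tending to one.

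### 2.3 Necessity of the sparsity condition

The converse applies to all estimators, whatever their penalty or tuning.

**Theorem 4** *Let $M$ be sufficiently large, $d\ge n^2$ and $q\le\min\{\sqrt n,n^{1-1/(2r)}\}$. Suppose $s/s_n^*(q)$ does not tend to zero. Then no estimator has properties 2 and 3 over the laws satisfying (C1)–(C4). This remains true if $A=\{1,\dots,q\}$ is known, $\min_{j\in A}|\beta_{0j}|\ge1$, the errors are $N(0,1)$, and the covariates are Gaussian given $u$.*

**Corollary 2** *Let $r\ge1$, $d\ge n^2$, $\lambda=C_0\sqrt{\log p/n}$, and let $M$ be sufficiently large. Under (C1)–(C6), the oracle property is attainable if and only if $s=o\{s_n^*(q)\}$.*

Suppose $s$ is at least of order $s_n^*(q)$ but is $o\{s_n^*(1)\}$. Then $A$ can be recovered, and Theorem 2 with $k=1$ handles any one given contrast. Yet no single root-$(n/q)$ consistent vector estimator is centered normal in all directions.

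## 3 Implementation

**Algorithm** Problem (3) is convex. Its objective, Steps 1 and 3, and the pairwise tests all range over subsets, so direct computation takes time exponential in $s$ and $q$. The construction establishes what is statistically attainable, and we report no numerical experiments.

**Tuning parameters** The resolutions and the penalty in (3) are determined by the dimensions and $r$. Only $\lambda$ involves $M$. The choice $\lambda=\sqrt{\log p\,\log\log n/n}$ avoids knowledge of $M$, at the corresponding cost in (C6).

## 4 Conclusion

We have found the exact order of the number of nonzero coefficient functions that is compatible with the oracle property when both parts of model (1) are ultra-high dimensional. It depends on the number of linear coefficients as well as on smoothness. We have not settled the range $q>\sqrt n$, the converse for $d<n^2$, or adaptation to unknown $r$. Whether the threshold can be reached in polynomial time is also left open.

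## Appendix: Some lemmas and proofs of main results

Positive constants $c,C$ depend only on $(r,M)$ and may change between occurrences. We take $n$ large. Lemmas 2–4 assume (C1)–(C5) and $\Delta\to0$. These imply $sKL=o(n)$, $sL=o(\sqrt n)$, $s\le n^{(2r-1)/(4r)}$ and $K\le\bar K$.

**Lemma 1** *For $y>0$, each bound below holds with probability at least $1-Ce^{-y}$.*

*(i) If $(\xi_i,\xi_i')$, $i\le N$, are independent pairs of vectors of dimension at most $k$ with bounded sub-Gaussian norms, then*
$$\Big\|\sum_i(\xi_i\xi_i'^\top-\mathrm E\xi_i\xi_i'^\top)\Big\|\le C\{\sqrt{N(k+y)}+k+y\}.$$

*(ii) For a fixed vector $w$ and a fixed $n\times k$ matrix $G$,*
$$|w^\top\varepsilon|\le C\|w\|\sqrt y,\qquad\big|\|G^\top\varepsilon\|^2-\sigma^2\|G\|_F^2\big|\le C\|G\|^2(\sqrt{ky}+y).$$

*(iii) For independent standard exponential variables $e_1,\dots,e_m$, we have $\sum e_j\le C(m+y)$ and $(\sum e_j^2)^{1/2}\le C(\sqrt m+y)$.*

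Part (i) is Bernstein's inequality applied on $1/4$-nets (Vershynin 2018). Part (ii) consists of the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin 2013). Part (iii) follows from Bernstein's inequality and the concentration of Lipschitz functions of exponential variables (Bobkov and Ledoux 1997).

Let $P_m$ be the $L_2$ projection on splines of resolution $m$. Taylor's formula gives $\|\alpha_{0l}-P_m\alpha_{0l}\|_\infty\le Cm^{-r}$. Let $R_m$ have entries $z_i^\top(\alpha_0-P_m\alpha_0)(u_i)$, let $V_U$ have rows $v_{iU}^\top$, and put $\mu=Y-\varepsilon$.

**Lemma 2** *There is an event $\mathcal E$, determined by the covariates and of probability tending to one, on which:*

*(a) each interval of each resolution $m\le\bar K$ contains between $cn/m$ and $Cn/m$ of the $u_i$;*

*(b) the eigenvalues of $D_T^\top D_T/n$ lie in $[c,C]$ for all $|U|\le2q$ and $|T|\le2s$;*

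*(c) $\|R_m\|^2\le Cnsm^{-2r}$ for $m\in\{K_0,K,\bar K\}$. In particular, $\|R_K\|^2\le Cs\kappa$.*

*Proof* Part (a) follows from Chernoff's bound, since $n/\bar K\ge\log^2n$. Part (c) follows from Lemma 1(i), since the entries of $R_m$ have sub-Gaussian norm at most $C\sqrt s\,m^{-r}$.

For (b), first condition on which interval of resolution $K$ contains each $u_i$. Within one interval, the nonzero blocks of $K^{-1/2}z_{iT}\otimes\pi_K(u_i)$ are iid sub-Gaussian vectors of dimension at most $2s\hbar$. Their second moment matrix has eigenvalues in $[c,C]$. Lemma 1(i), with $y=CsL=o(n/K)$, and a union bound show that all $\Pi_{TK}^\top\Pi_{TK}/n$ have eigenvalues in $[c,C]$. The same lemma gives, uniformly in $U$,
$$\|X_U\|+\|V_U\|\le C\sqrt n,\qquad\|V_U^\top X_U/n-\Xi_U\|=o(1).$$

Next condition on the $u_i$. Fix unit vectors $b,\gamma$, and let $g$ be the vector spline with coefficients $\gamma$. By (a), $\sum_i\|g(u_i)\|^2\le Cn$. Put $y=C(q\log p+sK+sL)=o(n)$ and $h=(n/y)^{1/4}$. Split
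$$\sum_i(b^\top v_{iU})\,z_{iT}^\top g(u_i)$$
according to whether $\|g(u_i)\|\le h$. The terms are centered, so Bernstein's inequality bounds the first part by $Ch\sqrt{ny}$.

The second part has at most $Cn/h^2$ terms. Cauchy–Schwarz, the bound on $\|\Pi_{TK}\|$ and Lemma 1(i) bound it by $C\sqrt n\sqrt{n/h^2+y}$. The exceptional probability is at most $Ce^{-y}$. A union bound over $U$, $T$ and nets yields $\max_{U,T}\|V_U^\top\Pi_{TK}\|\le Cn(y/n)^{1/4}=o(n)$.

Finally let $f=X_Ub+\Pi_{TK}\gamma$ with $\|b\|^2+\|\gamma\|^2=1$. Taking the inner product with $V_Ub$ gives $\|f\|/\sqrt n\ge c\|b\|-o(1)$. The triangle inequality gives $\|f\|/\sqrt n\ge c\|\gamma\|-C\|b\|$. Together these give the lower bound in (b), and the upper bound is immediate. □

**Lemma 3** *Fix $U$, $H$ and $1\le t\le n$. On $\mathcal E$, outside an event of probability at most $Ce^{-3(t+L)}$,*
$$\|W\|^2/n\le\|H^\top\Xi_U^{-1}H\|+C\sqrt{(q+L+t)/n}+C\sqrt\Delta,\qquad\mathcal B(W)\le C\sqrt{t/\Delta}.$$

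*Proof* We compare $W$ with $W^0=V_U\Xi_U^{-1}H$ in (3). Lemma 1(i) gives the first bound for $W^0$ without its last term. It therefore suffices to prove $\mathcal B(W^0)\le C\sqrt t$. The first and third entries of $\mathcal B(W^0)$ obey this bound by Lemma 1(i), since $\mathrm E X_U^\top W^0=nH$.

For the second entry, condition on $u_1,\dots,u_n$ satisfying Lemma 2(a). Fix $T$, $m$ and a unit vector $a$. The vector $\Pi_{Tm}^\top W^0a$ consists of $m$ independent centered blocks, one for each interval. By Lemma 1(i), a block has norm at most
$$C\{\sqrt{n(s+y)}+\sqrt m(s+y)\}$$
with probability at least $1-Ce^{-y}$. After enlarging $C$, the block norms are thus stochastically dominated by this expression with $y$ replaced by independent standard exponential variables. Lemma 1(iii) now gives, with probability at least $1-Ce^{-y}$,
$$\|\Pi_{Tm}^\top W^0a\|\le C\{\sqrt{n(sm+y)}+sm+\sqrt m\,y\}.$$

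Take $y=C(q+sL+t)$, which is at most $C\sqrt{nt}$. Since $sm\le n$, the right side is at most $C\sqrt{tn\{q+s(m+L)\}}$. A union bound over $T$, $m$ and a net of vectors $a$ finishes the proof. □

**Lemma 4** *In Lemma 3, let $U\supseteq A$, $\eta=\max_{|T|\le2s}\|E_T\|/\sqrt n$ and $y=sL+t$. On $\mathcal E$, outside an event of probability at most $Ce^{-3(t+L)}$,*
$$\eta\le C,\qquad\eta\sqrt{s\kappa}\le C\sqrt{t\Delta},\tag{5}$$
$$\Big\|\sqrt n(\hat\theta-\theta)-\frac{(W+E_{\hat T})^\top\varepsilon}{\sqrt n}\Big\|\le C(\rho+\sqrt{t\Delta})+o(1).\tag{6}$$
*Here $\rho^2=\eta^2(y+\sqrt{ky}+k|\hat\sigma^2-\sigma^2|)$, and the $o(1)$ term is uniform. Any statistic may be used as $\hat\sigma^2$.*

*Proof* By Lemma 2(b), $\|E_T\|$ is at most $C\sqrt n+\|W\|$. It is also at most $C\mathcal B(W)\sqrt{q+s(K+L)}$. Lemma 3 then gives (5).

We next control the approximation error. We have $R_{m/2}-R_m=\Pi_{Sm}\gamma_m$ with $\|\gamma_m\|\le C\sqrt s\,m^{-r}$. Summing over dyadic $m$, and using $r>1/2$ and $K^{-2r}\le\kappa/n$, gives
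$$\begin{aligned}\frac{\|W^\top R_K\|}{\sqrt n}&\le C\mathcal B(W)\sum_{K<m\le\bar K}\sqrt s\,m^{-r}\sqrt{q+s(m+L)}+C\sqrt{ns}\,\bar K^{-r}\\&\le C\sqrt{t\Delta}+o(1).\end{aligned}\tag{7}$$
For the last term we used $ns\bar K^{-2r}\le Cs^{2r+1}n^{1-2r}\log^{4r}n\to0$, which holds because $2r+1<4r$.

If $T\supseteq S$, the definition of $W_T$ gives
$$W_T^\top\mu=n\theta+W^\top R_K+E_T^\top R_K,\qquad\|E_T^\top R_K\|\le C\eta\sqrt{ns\kappa}\le C\sqrt n\rho.\tag{8}$$

For a pair $T\subseteq T'$, let $G=W_{T'}-W_T$, so that $\|G\|\le2\eta\sqrt n$. Then
$$\delta(T,T')=\|G^\top\mu\|^2+2\mu^\top GG^\top\varepsilon+\|G^\top\varepsilon\|^2-\hat\sigma^2\|G\|_F^2.$$
Condition on the covariates and apply Lemma 1(ii) at level $Cy$ to the at most $(d+1)^{3s}$ pairs. The cross term is at most $C\eta\sqrt{ny}\,\|G^\top\mu\|$ in absolute value. Hence, for all pairs,
$$\tfrac12\|G^\top\mu\|^2-Cn\rho^2\le\delta(T,T')\le\tfrac32\|G^\top\mu\|^2+Cn\rho^2.\tag{9}$$

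By (8) and (9), $\max_{T'}\delta(S,T')\le Cn\rho^2$. The definition of $\hat T$ then gives $\delta(\hat T,\hat T\cup S)\le Cn\rho^2$. So (9) implies $\|(W_{\hat T\cup S}-W_{\hat T})^\top\mu\|\le C\sqrt n\rho$. Combining this with (7), and with (8) for $T=\hat T\cup S$, proves (6). □

The last lemma is a conditional form of the second moment method; see Ingster et al. (2010).

**Lemma 5** *Let $Z=(Z_l)$ be iid random elements indexed by $s$ disjoint blocks of size $m$. Let $S$ choose one index uniformly from each block. Suppose $\mathcal C,a,S,Z$ are independent, and $Y=g(\mathcal C,a,Z_S)+\varepsilon$ with an independent standard normal vector $\varepsilon$. Let $\mathcal G_S$ be an event determined by $(\mathcal C,Z_S)$, of probability tending to one. Assume $sd^{1/10}/m\to0$ and, whenever $|S\cap S'|=j\ge1$,*
$$\mathrm E\big[\exp\{g(\mathcal C,a,Z_S)^\top g(\mathcal C,a',Z_{S'})\}\,1_{\mathcal G_S\cap\mathcal G_{S'}}\big]\le Cd^{j/10},\tag{10}$$
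*where $a'$ is an independent copy of $a$. Then the joint law of $Z$ and $(\mathcal C,Y)$ is within total variation distance $o(1)$ of the product of their marginals.*

*Proof* Take the reference law under which $Y$ is standard normal and independent of $(\mathcal C,Z)$. Let $\mathcal L_S$ be the likelihood ratio for a given $S$, averaged over $a$. The two laws have densities $\mathcal L=\mathrm E_S\mathcal L_S$ and $\mathrm E(\mathcal L|\mathcal C,Y)$.

Replacing $\mathcal L_S$ by $\mathcal L_S1_{\mathcal G_S}$ changes each density by $o(1)$ in $L_1$. Terms with disjoint $S,S'$ are independent given $(\mathcal C,Y)$. For the remaining pairs, the mean product is the left side of (10). The mean conditional variance of the truncated density is therefore at most
$$C\sum_{j\ge1}\binom sj m^{-j}d^{j/10}\to0.\qquad\square$$

**Proof of Theorem 1** We first treat the pilot fit, for any $k$ with $\Delta\to0$. Put $\omega=q+sn^{1/(2r+1)}+sL$ and $\mu^*=\mu-R_{K_0}$. Since $s\kappa\le2(q+sL)$, Lemma 2(c) gives $\|R_{K_0}\|^2\le C\omega$. The fitted vector $\hat\mu$ satisfies
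$$\|\hat\mu-\mu\|^2\le\|R_{K_0}\|^2+2\varepsilon^\top(\hat\mu-\mu^*).$$

The vector $\hat\mu-\mu^*$ lies in one of at most $(d+1)^{2s}$ subspaces of dimension at most $C\omega$. By Lemma 1(ii), $|\varepsilon^\top(\hat\mu-\mu^*)|\le O_P(\sqrt\omega)\|\hat\mu-\mu^*\|$. Hence $\|\hat\mu-\mu^*\|^2=O_P(\omega)$. The spline spaces are nested, so Lemma 2(b) and the approximation bound give the rate for $\hat\alpha^o$.

It also follows that $n\hat\sigma^2=\|\varepsilon\|^2+O_P(\omega)$. Since $\omega\le Cs\sqrt n$,
$$\hat\sigma^2-\sigma^2=O_P(s/\sqrt n),\qquad k|\hat\sigma^2-\sigma^2|=O_P(s).$$
For $t=1$, (5) now gives $\rho=O_P(\eta\sqrt{s\kappa})=o_P(1)$. Thus
$$\sqrt n(\hat\theta-\theta)=n^{-1/2}W^\top\varepsilon+n^{-1/2}E_{\hat T}^\top\varepsilon+o_P(1)\tag{11}$$
in Euclidean norm. By Lemma 1(ii), the first term has norm $O_P(\sqrt k)$. With a union bound over $T$ and (5), the second has norm $O_P(\eta\sqrt{k+sL})=O_P(\sqrt k)$. Taking $k=|A|$ completes the proof. □

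**Proof of Theorem 2** The upper bound on $\hat V$ is in Lemma 3. Since $(q+L)/n\le\Delta^2$, that lemma also gives
$$\|X_A^\top W/n-H\|\le C\sqrt\Delta,\qquad\max_i\|W_i\|^2\le Cn\Delta.$$
Together with $\|X_A\|\le C\sqrt n$, the first inequality bounds the eigenvalues of $\hat V$ from below.

For a deterministic unit vector $a$, Lemma 1(ii) and (5) give
$$\max_T|a^\top E_T^\top\varepsilon|/\sqrt n=O_P(\eta\sqrt{sL})=o_P(1).$$
Hence (11) yields $\sqrt nQ_n(\hat\theta-\theta)=n^{-1/2}Q_nW^\top\varepsilon+o_P(1)$. Given the covariates, the leading term is a sum of independent centered vectors with covariance $\sigma^2Q_n\hat VQ_n^\top$. Lyapunov's condition holds because $\max_i\|W_i\|^2=o_P(n)$. The central limit theorem and the consistency of $\hat\sigma$ prove the claim. □

**Proof of Theorem 3** Let $\nu^0=\mathrm{sgn}(\beta_0)$, and let $\nu$ differ from it in $h$ coordinates. By (C6), each of these coordinates contributes at least $\lambda$ to the left side of
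$$(\nu^0-\nu)^\top\beta_0-\lambda(\|\nu^0\|_0-\|\nu\|_0)\ge\lambda h.$$

In this comparison $U\supseteq A$, $k=1$, $\hat\sigma=0$ and $t=h\log p\le n$. By (5), $\rho\le C\eta\sqrt{sL+t}\le C\sqrt t$. Lemma 1(ii) bounds both $|W^\top\varepsilon|$ and $\max_T|E_T^\top\varepsilon|$ by $C\sqrt{nt}$. Also $\|\nu^0-\nu\|\le2\sqrt h$. Thus (6) shows that, on $\mathcal E$ and outside an event of probability at most $Cp^{-3h}$,
$$\|\nu^0-\nu\|\,|\hat\theta-\theta|\le Ch\sqrt{\log p/n}<\lambda h.$$

Then $\nu^0$ wins, in either order of comparison. The event $\mathcal E$ is common to all comparisons, and at most $(2p)^h$ candidates lie at distance $h$. The probability that $\nu^0$ loses any comparison is at most $\Pr(\mathcal E^c)+C\sum_{h\ge1}(2p^{-2})^h\to0$. □

**Proof of Theorem 4** Suppose $\hat\beta$ has properties 2 and 3. Below, $u$ is uniform, $\varepsilon\sim N(0,1)$, and unspecified covariates are independent $N(0,1)$. We take $\beta_{0A}=(2,\dots,2)^\top+\beta_*a$, where $\|a\|=1$ and $\sqrt n\beta_*\to h>0$. Subtracting the known vector and its contribution to $Y$, we may write $\beta_{0A}=\beta_*a$.

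Let $\tilde\beta$ be $\hat\beta_A$ clipped to $[-1,1]^q$ and rounded to multiples of $n^{-2}$. Properties 2 and 3 hold along every sequence, and hence uniformly. They imply
$$\Pr(a^\top\tilde\beta>0)\ge\Phi(h/C_1)-o(1)\tag{12}$$
under any prior that gives probability $1-o(1)$ to (C1)–(C4). We shall contradict (12).

We use the following consequence of Taylor's formula. For centered jointly normal $g,g'$ with variances at most $\tau^2\le c$,
$$\mathrm Ee^{gg'}\le1+\mathrm E(gg')+C\tau^4.\tag{13}$$
Note that $L=\log d$. Pass to a subsequence on which $s/s_n^*(q)$ is bounded away from zero and one of the following two cases holds.

***Case 1: $sL/\sqrt n$ is bounded away from zero.*** This is the parametric obstruction of Cai and Guo (2017). Put $s'=\min(s,\lfloor\sqrt n\rfloor)$ and $b^2=h/(s'\sqrt n)$, with $h\in(0,1)$ so small that $nb^2\le L/20$. Draw $S$ from $s'$ blocks of size $\lfloor d/s'\rfloor$. Let $a$ be plus or minus the first coordinate vector, with equal probabilities. With an independent $e\sim N(0,1)$, set
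$$g=b\sum_{l\in S}z_l,\qquad x_1=g+e,\qquad Y=\pm(\beta_*x_1-g)+\varepsilon,\qquad\beta_*=\frac{s'b^2}{1+s'b^2}.$$

Conditions (C1)–(C4) hold. For each sign, apply Lemma 5 to the response $(x_{i1},Y_i\mp\beta_*x_{i1})_{i\le n}$, with $Z_l=(z_{il})_{i\le n}$. By (13), the left side of (10) is at most $\exp(2njb^2+Ch^2)\le Cd^{j/10}$.

So, up to $o(1)$, the sample of $z$ is independent of the sample of $(x_1,Y)$. The latter consists of iid centered normal pairs with covariance zero and variances that do not depend on the sign. Hence $\Pr(a^\top\tilde\beta>0)\le1/2+o(1)$, contradicting (12).

***Case 2: $sL=o(\sqrt n)$.*** Define $\kappa$ and $K$ with $k=q$. As in the proof of (2), $s\kappa=o(\sqrt n)$ and $s^2\kappa K\ge c_0n$ for some $c_0>0$. Therefore $s\to\infty$ and $sK/\sqrt n\to\infty$. It follows that
$$\kappa=o(K),\qquad\kappa^2\le2L(sL+q)/s=o(KL).\tag{14}$$
With $\mu_1=\sqrt{2/\pi}$, a small constant $c_1$ and a large constant $C_2$, put
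$$N=\lceil C_2s^2\kappa\rceil,\qquad b^2=c_1\kappa/n,\qquad\beta_*=\frac{\mu_1bs}{2\sqrt N}.$$
Then $h=\mu_1\sqrt{c_1/(4C_2)}$, $sL=o(N)$, and $N\ge c_0C_2n/K\ge q$. The last inequality uses $q\le n^{1-1/(2r)}$.

*The prior.* Form $m_1=\lceil n^{0.6}\rceil$ disjoint groups of indices in $\{1,\dots,d\}$. Each consists of $s$ blocks of size $m=\lfloor d/(m_1s)\rfloor$. Since $d\ge n^2$, we have $s/m\le Cd^{-1/5}$. Choose a group $J$ uniformly, and let $S$ contain one uniform index from each of its blocks.

Draw $a$ uniformly from $\{\pm q^{-1/2}\}^q$. For each interval $I$ of resolution $K$, draw an $N\times q$ matrix $\zeta_I$ with iid $N(0,1/N)$ entries, and vectors $B_{Il}\sim N(0,I_N)$ for $l\le d$. All these draws are independent.

Let $\phi$ be a smooth function supported in $(0,1)$, with $0\le\phi\le1$ and $\varphi=\int\phi^2\ge1/2$. Write $\phi_u=\phi(Ku-\lfloor Ku\rfloor)$. Each observation uses new independent standard normal vectors $F,e,\tilde z$. For $u\in I$, set
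$$x_A=\phi_u(\zeta_I^\top F+e),\qquad z_l=N^{-1/2}B_{Il}^\top F+\tilde z_l,$$
$$\alpha_{0l}(u)=-b\,\phi_u\,\omega_{Il}\,1\{l\in S\},\qquad\omega_{Il}=\mathrm{sgn}(B_{Il}^\top\zeta_Ia).$$

By Lemma 1(i), with prior probability tending to one, $\|\zeta_I\|\le C$ and $\|B_{IT}\|\le C\sqrt N$ for all $I$ and $|T|\le2s$. Also $\mathrm{Cov}(z|u)\succeq I_d$ and $\phi_u^2I_q\preceq\mathrm{Cov}(v_A|u)\preceq\mathrm{Cov}(x_A|u)$. This gives (C1). The Hölder constants are at most $CbK^r\le C\sqrt{c_1}$, which gives (C4).

*Step 1: the chosen group is nearly independent of the response.* Fix $J$. Let $\mathcal C$ contain the $\zeta_I$ and all $(u_i,F_i,e_i,x_i)$. Call $Z_l=((B_{Il})_I,(\tilde z_{il})_i)$ the $l$th column. Let $\mathcal G_S$ be the event that the preceding norm bounds hold for all $\zeta_I$ and $B_{IS}$. We verify (10), using primes for quantities built from $(a',S')$.

The regression function at an observation with $u\in I$ is
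$$g=\phi_u\Big(\beta_*a^\top e-b\sum_{l\in S}\omega_{Il}\tilde z_l+\frac b{\sqrt N}F^\top y_I\Big),\qquad y_I=\frac{\mu_1s}2\zeta_Ia-\sum_{l\in S}\omega_{Il}B_{Il}.\tag{15}$$
On $\mathcal G_S$, its variance given $u$ and the parameters is at most $Csb^2$. Moreover $n(sb^2)^2\to0$, and $n\beta_*^2$ is bounded. Integrating over the observations and using (13) bounds the left side of (10) by
$$C\,\mathrm E\exp\Big\{\epsilon\sum_I\Big(\Omega_I+\frac{y_I^\top y_I'}N\Big)\Big\},\qquad\epsilon=\frac{\varphi c_1\kappa}K\to0,\quad\Omega_I=\sum_{l\in S\cap S'}\omega_{Il}\omega_{Il}'.\tag{16}$$

Given $(a,a')$, the $K$ summands are iid. Consider one of them, drop the index $I$, and put $\varrho=a^\top a'$. Choose a plane containing $\zeta a$ and $\zeta a'$. We bound three contributions.

First, condition on $\zeta$ and on the projections of the $B_l$ on the plane. This fixes all signs. The components of $(y,y')$ orthogonal to the plane form $N-2$ iid centered normal pairs, with variances $s$ and covariance $\Omega$. By (13), they contribute a factor of at most $\exp\{\epsilon(1-2/N)\Omega+C\epsilon^2s^2/N\}$.

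Second, the lengths of the projections of $y$ and $y'$ on the plane have sub-Gaussian norm at most $Cs$. Their inner product $\Psi$ thus has sub-exponential norm at most $Cs^2$. Since $\epsilon s^2/N\to0$, we get $\mathrm Ee^{2\epsilon\Psi/N}\le\exp(C\epsilon s^2/N)$.

Third, given $\zeta$, the variable $\Omega$ is a sum of $j$ iid signs. Their mean is $(2/\pi)\arcsin\chi$, where $\chi$ is the cosine of the angle between $\zeta a$ and $\zeta a'$. We have
$$|\chi|\le4|\varrho|+4|a^\top\zeta^\top\zeta a'-\varrho|+1\{\min(\|\zeta a\|,\|\zeta a'\|)<1/2\}.$$
The last two terms have sub-exponential norm at most $C/\sqrt N$, and $\epsilon j/\sqrt N\to0$. Hoeffding's lemma therefore gives
$$\mathrm Ee^{\epsilon'\Omega}\le\exp\{C\epsilon j(|\varrho|+N^{-1/2}+\epsilon)\},\qquad0\le\epsilon'\le4\epsilon.$$

Combine these bounds by Cauchy–Schwarz and take the $K$th power. Then (16) is at most
$$C\,\mathrm E\exp\big[Cc_1\kappa\{s^2/N+j(|\varrho|+N^{-1/2}+\kappa/K)\}\big].$$
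Here $\kappa s^2/N\le1$, $\kappa/\sqrt N=o(L)$ because $N\ge q$, and $\kappa^2/K=o(L)$ by (14). If $\kappa\le2L$, use $|\varrho|\le1$. Otherwise $\kappa^2\le4qL/s$, and $\varrho$ is an average of $q$ independent symmetric signs, so
$$\mathrm Ee^{Cc_1\kappa j|\varrho|}\le2e^{Cc_1^2\kappa^2j^2/q}\le2e^{Cc_1^2jL}.$$
In both cases (10) holds for a small $c_1$ that does not depend on $C_2$.

*Step 2: the estimator retains almost no information about that group.* We adapt the argument for the index problem in one-way communication (Kremer et al. 1999). Let $Z^{(1)},\dots,Z^{(m_1)}$ be the columns of the groups. Let $\mathcal D$ consist of $\mathcal C$, $Y$ and any columns outside the groups.

Replace the law of $(\mathcal D,Z^{(J)})$ by the product of its marginals, keeping the conditional law of $a$ given this pair. By Step 1 and Lemma 5, this changes the full joint law by $o(1)$ in total variation. Under the new law, $\mathcal D,J,Z^{(1)},\dots,Z^{(m_1)}$ are independent. Also $a$ is independent of $\tilde\beta$ given $(\mathcal D,J,Z^{(J)})$.

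Write $\mathcal I$ for mutual information. Since $\tilde\beta$ takes at most $(2n^2+1)^q$ values, data processing and independence give
$$\mathcal I(\tilde\beta;a\mid\mathcal D)\le\frac1{m_1}\sum_{j=1}^{m_1}\mathcal I(\tilde\beta;Z^{(j)}\mid\mathcal D)\le\frac{q\log(2n^2+1)}{m_1}\to0.$$

By Pinsker's inequality, the original law of $(a,\tilde\beta)$ is therefore within $o(1)$ of the following one: $(a,\mathcal C,Y)$ has its original law, and $\tilde\beta$ is computed using fresh independent columns. The estimator is then a randomized function of $(u_i,F_i,x_i,Y_i)_{i\le n}$. Let $\mathbb P_a$ be the law of these variables given $a$. The prior on $a$ is symmetric, so
$$\Pr(a^\top\tilde\beta>0)\le\tfrac12+\tfrac12\max_a\mathrm{TV}(\mathbb P_a,\mathbb P_{-a})+o(1).\tag{17}$$

*Step 3: $\mathbb P_a$ and $\mathbb P_{-a}$ are close.* Fix $a$, and put $\xi_I=\zeta_Ia\sim N(0,I_N/N)$ and $\bar\xi_I=\xi_I/\|\xi_I\|$. Given the $(u_i,F_i)$, the components of the $x_i$ orthogonal to $a$ are independent of $(a^\top x_{iA},Y_i)_{i\le n}$. They have the same law under both signs and may be discarded.

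Given $\xi_I$, the component of $\sum_{l\in S}\omega_{Il}B_{Il}$ along $\bar\xi_I$ is a sum $\Sigma_I$ of $s$ independent half-normal variables. Its orthogonal component is an independent centered normal vector with variance $s$ per coordinate. We may thus represent it as
$$\mu_1s\,\xi_I+\sqrt s\,\psi_I+\vartheta_I\bar\xi_I,\qquad\vartheta_I=\Sigma_I-\mu_1s\|\xi_I\|-\sqrt s\,\psi_I^\top\bar\xi_I,$$
with an independent $\psi_I\sim N(0,I_N)$. Here $\mathrm E\vartheta_I^2\le2s+2s^2/N\le4s$.

Deleting the terms $\vartheta_I\bar\xi_I$ in (15) shifts $Y$ by a vector of mean squared length at most $4nb^2s/N\to0$. Because $\varepsilon$ is standard normal, this costs $o(1)$ in total variation.

Put $f_i=F_i^\top\xi_I$ for $u_i\in I$, and $w_i=a^\top e_i+f_i$. After the deletion,
$$a^\top x_{iA}=\phi_{u_i}w_i,\qquad Y_i=\pm\beta_*\phi_{u_i}(a^\top e_i-f_i)+\varepsilon_i'$$
under $\mathbb P_{\pm a}$. Given the $(u_i,F_i)$, the vector $\varepsilon'$ is centered normal and independent of $(e,f)$. Its covariance is at least $I_n$ and does not depend on the sign. Also $f\sim N(0,G)$, where $G_{ii'}=F_i^\top F_{i'}/N$ if $u_i,u_{i'}$ share an interval, and $G_{ii'}=0$ otherwise.

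Reveal $w$. The two conditional laws of $Y$ are normal, with a common covariance at least $I_n$, and with means
$$\pm\beta_*\,\mathrm{diag}(\phi_{u_i})(I_n-G)(I_n+G)^{-1}w.$$
Since $w\sim N(0,I_n+G)$,
$$\mathrm E\|(I_n-G)(I_n+G)^{-1}w\|^2\le\mathrm E\|I_n-G\|_F^2\le\frac{2n}N+\frac{n^2}{KN}\le\frac{3n}{c_0C_2}.$$
Hence $\mathrm{TV}(\mathbb P_a,\mathbb P_{-a})\le h\sqrt{3/(c_0C_2)}+o(1)$.

Together, (12) and (17) now give
$$\Phi(h/C_1)-\tfrac12\le h/\sqrt{c_0C_2}.$$
As $C_2\to\infty$, we have $h\to0$, and the left side divided by $h$ tends to $1/(C_1\sqrt{2\pi})$. The right side divided by $h$ tends to zero. A sufficiently large $C_2$ gives a contradiction. □
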